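\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\rz}{\mathbf{r}_0}
\newcommand{\rk}{\mathbf{r}_k^{\mathrm{TriMR}}}
\newcommand{\ek}{\bm{\varepsilon}_k^{\mathrm{TriCG}}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\title{Sign patterns and the convergence of TriCG and TriMR for
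symmetric quasi-definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TriCG and TriMR are the Galerkin and minimum residual methods of
Montoison and Orban for symmetric quasi-definite linear systems. Du and
Fan showed that, under a rank condition, the smallest positive singular
value of the off-diagonal block can be left out of their convergence
factor. We bound the cost of leaving out singular values, in exact
arithmetic, through the signs of the products $b_jc_j$ of the
coordinates of the two right-hand side blocks in the singular vector
bases. For every right-hand side, any $\ell$ singular values can be left
out, with an explicit constant and a delay of at most $2\ell-a+1$
iterations, if $a$ of them are simple and carry alternating signs. When
all $r$ positive singular values are simple and all products are nonzero,
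we determine the worst case for each sign pattern at iterations
$k\le r-3$. It is the square root of a scalar min-max value of degree
$k$, up to factors polynomial in the norm of the matrix, the reciprocal
singular value gap and the ratios of $b_j$ and $c_j$. In an example with
alternating signs, the decay exponent of TriMR is more than twice that of
MINRES.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\mathbf{M}\in\R^{m\times m}$ and $\mathbf{N}\in\R^{n\times n}$ be
symmetric positive definite, and let $\A\in\R^{m\times n}$,
$\bb\in\R^m$ and $\cc\in\R^n$ be nonzero. The linear system
\begin{equation}\label{eq:sqd}
\begin{bmatrix}\mathbf{M}&\A\\ \A^\top&-\mathbf{N}\end{bmatrix}
\begin{bmatrix}\mathbf{x}\\ \mathbf{y}\end{bmatrix}
=\begin{bmatrix}\bb\\ \cc\end{bmatrix}
\end{equation}
is called symmetric quasi-definite (SQD); see \cite{vanderbei,orban} for
its properties and applications. Montoison and Orban \cite{montoison}
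built the methods TriCG and TriMR for \eqref{eq:sqd} on the
Saunders--Simon--Yip (SSY) process \cite{ssy}, and observed that they
often need fewer iterations than SYMMLQ and MINRES. Breakdown and
deflated restarting are treated in \cite{dfz} and \cite{deflated}.

The closest earlier work is the convergence analysis of Du and Fan
\cite{dufan}. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the positive
singular values of $\mathbf{M}^{-1/2}\A\mathbf{N}^{-1/2}$, and put
\[
\rho(\slo,\shi)=\frac{\sqrt{1+\shi^2}-\sqrt{1+\slo^2}}
{\sqrt{1+\shi^2}+\sqrt{1+\slo^2}}.
\]
They bound the TriCG error and the TriMR residual at iteration $2j$ by a
multiple of $\rho(\sigma_r,\sigma_1)^j$ \cite[Theorem 5.2]{dufan}. Their
final refinement \cite[Theorem 5.3]{dufan} replaces $\sigma_r$ by
$\sigma_{r-1}$ if a small matrix formed from the right-hand side has full
row rank. Its constant contains the pseudoinverse of that matrix.

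More singular values can be removed by the classical treatment of
outliers, which gives the residual polynomial a root at each of them
\cite{axelsson,sluis}. For \eqref{eq:sqd} this costs two iterations per
singular value. The same argument applies to MINRES, so it cannot separate
the methods. For block-CG, O'Leary \cite{oleary} removes a number of
eigenvalues limited by the block size, and \cite{schaerer} gives a
posteriori superlinear bounds. For eigenvalue and low-rank problems,
clusters larger than the block size are handled in
\cite{chen,shao,cluster} when the starting block is Gaussian.

In this paper, the right-hand side is deterministic. Let $b_j$ and $c_j$
be the coordinates of $\mathbf{M}^{-1/2}\bb$ and $\mathbf{N}^{-1/2}\cc$
along the $j$th left and right singular vectors. We prove two results in
exact arithmetic.

The first (Theorem~\ref{thm:explicit} and Corollary~\ref{cor:outliers})
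extends \cite[Theorem 5.3]{dufan} to any number of singular values, at
both ends of the spectrum, without a rank condition. Simple singular
values along which $b_jc_j$ alternates in sign cost one iteration each
instead of two. Their contribution to the classical constant is replaced
by its square root, at the price of an explicit factor that does not grow
with their number.

The second (Theorem~\ref{thm:main}) is our main result. It assumes that
the positive singular values are simple and that all $b_jc_j$ are nonzero.
Let $S$ consist of the numbers $\sigma_j^2$ and of the midpoint of each
pair of neighbors whose products $b_jc_j$ have equal signs. Let
\begin{equation}\label{eq:E}
E_k(S)=\min_{P\in\PP_k,\ P(-1)=1}\ \max_{x\in S}|P(x)|.
\end{equation}
For $k<|S|$, the TriCG error and the TriMR residual are at most
$\sqrt{E_k(S)}$ times the initial residual, up to a factor polynomial in
$1+\sigma_1^2$, the reciprocal gap, and the ratios $|b_j/c_j|^{\pm1}$.
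For every such matrix, every sign pattern and every $k\le r-3$, some
right-hand side attains this bound up to a factor of the same kind. The
gain over \cite{dufan} and over the classical bound can be exponential in
$r$. Since the constants differ, we do not claim a smaller bound than
\cite[Theorem 5.3]{dufan} for every individual system.

The tools are classical. We use a sign alternation argument of the kind
familiar from rational Chebyshev approximation, weighted Fekete points,
and the summation by parts behind Koksma's inequality. The role of
discrete min-max problems in the analysis of CG goes back to Greenbaum
\cite{greenbaum}; see also \cite{bk}.

Section~\ref{sec:methods} recalls the two methods, and
Section~\ref{sec:prelim} expresses their residuals by polynomials. The two
results are proved in Sections~\ref{sec:explicit} and~\ref{sec:sharp} for
identity diagonal blocks, and are carried over to \eqref{eq:sqd} in
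Section~\ref{sec:extension}. An example and some remarks follow in
Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\emph{Notation.} Bold letters stand for vectors and matrices,
$\|\cdot\|$ is the $2$-norm, and $\ii$ is the imaginary unit. We write
$\PP_k$ for the real polynomials of degree at most $k$, $T_k$ for the
Chebyshev polynomial of the first kind, and $|X|$ for the cardinality of
$X$. Empty products and zeroth powers equal one.

\section{TriCG and TriMR}
\label{sec:methods}
Until Section~\ref{sec:extension}, let $\mathbf{M}=\mathbf{I}$ and
$\mathbf{N}=\mathbf{I}$. Write \eqref{eq:sqd} as $\K\mathbf{s}_\star=\ff$.
The initial guess is zero, so $\rz=\ff$. We have
\[
\K^2=\diag(\mathbf{I}+\A\A^\top,\ \mathbf{I}+\A^\top\A),\qquad
L:=\|\K\|^2=1+\sigma_1^2 .
\]
Define $\mathcal{U}_1=\spn\{\bb\}$, $\mathcal{V}_1=\spn\{\cc\}$, and
\begin{equation}\label{eq:spaces}
\mathcal{U}_{k+1}=\spn\{\bb\}+\A\mathcal{V}_k,\qquad
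\mathcal{V}_{k+1}=\spn\{\cc\}+\A^\top\mathcal{U}_k .
\end{equation}
The SSY process computes orthonormal bases of these spaces by three-term
recurrences. It continues as long as both dimensions increase
\cite{ssy,montoison}.

The $k$th iterates of both methods lie in
$\mathcal{W}_k=\mathcal{U}_k\times\mathcal{V}_k$. The TriCG residual is
orthogonal to $\mathcal{W}_k$, and the TriMR residual has minimal norm. We
take these properties as the definitions for every $k\ge1$. They describe
the algorithms of \cite{montoison} as long as the SSY process has not
stopped. The TriCG error is denoted by $\ek$ and the TriMR residual by
$\rk$.

\section{Preliminary results}
\label{sec:prelim}

\subsection{Comparison of the two methods}
The second inequality below is \cite[Theorem 4.1]{dufan}. We recall its
proof, which does not need the dimensions of the spaces.

\begin{lemma}\label{lem:transfer}
For every $k\ge1$, $L^{-1/2}\|\rk\|\le\|\ek\|\le\|\rk\|$.
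\end{lemma}

\begin{proof}
Let $\mathbf{J}=\diag(\mathbf{I}_m,-\mathbf{I}_n)$. Then
$\mathbf{J}\mathcal{W}_k=\mathcal{W}_k$,
$\mathbf{z}^\top\mathbf{J}\K\mathbf{z}=\|\mathbf{z}\|^2$ and
$\|\K\mathbf{J}\mathbf{z}\|=\|\K\mathbf{z}\|$. In particular, the Galerkin
iterate exists and is unique. For $\bm{\varepsilon}=\ek$ and
$\mathbf{w}\in\mathcal{W}_k$, Galerkin orthogonality gives
\[
\|\bm{\varepsilon}\|^2
=(\mathbf{s}_\star-\mathbf{w})^\top\mathbf{J}\K\bm{\varepsilon}
\le\|\ff-\K\mathbf{w}\|\,\|\bm{\varepsilon}\|.
\]
Minimizing over $\mathbf{w}$ proves the second inequality. The first
follows from $\|\rk\|\le\|\K\bm{\varepsilon}\|$.
\end{proof}

\subsection{Residual polynomials}
Fix a singular value decomposition
$\A=\sum_{j=1}^r\sigma_j\widehat{\mathbf{u}}_j\widehat{\mathbf{v}}_j^\top$
and put
\[
\mu_j=\sigma_j^2,\qquad b_j=\widehat{\mathbf{u}}_j^\top\bb,\qquad
c_j=\widehat{\mathbf{v}}_j^\top\cc\qquad(1\le j\le r).
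\]
If $\sigma_j$ is simple, $b_jc_j$ does not depend on the choice of the
decomposition. If $b_jc_j\neq0$, let
\[
\chi_j=\frac{b_j^2+c_j^2}{2|b_jc_j|}\ge1 .
\]
Set $\sigma_0=\mu_0=0$, and let $b_0$ and $c_0$ be the norms of the
components of $\bb$ and $\cc$ in the nullspaces of $\A^\top$ and $\A$.
Then $\|\rz\|^2=\sum_{j=0}^r(b_j^2+c_j^2)$.

We split each real polynomial as $p(t)=p_0(t^2)+t\,p_1(t^2)$, so that
$p(\ii)=p_0(-1)+\ii p_1(-1)$. Define
\begin{gather*}
H_p(x)=p_0(x)^2+x\,p_1(x)^2,\\
\bg(p)=p_0(\A\A^\top)\bb+\A\,p_1(\A^\top\A)\cc,\qquad
\bh(p)=p_0(\A^\top\A)\cc+\A^\top p_1(\A\A^\top)\bb .
\end{gather*}
Then $\bg(tp)=\A\bh(p)$ and $\bh(tp)=\A^\top\bg(p)$. By
\eqref{eq:spaces}, $\mathcal{U}_k=\bg(\PP_{k-1})$ and
$\mathcal{V}_k=\bh(\PP_{k-1})$. For $0\le j\le r$, put
\[
g_j(p)=b_jp_0(\mu_j)+c_j\sigma_jp_1(\mu_j),\qquad
h_j(p)=c_jp_0(\mu_j)+b_j\sigma_jp_1(\mu_j).
\]
We have $\|\bg(p)\|^2=\sum_{j=0}^rg_j(p)^2$ and
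$\|\bh(p)\|^2=\sum_{j=0}^rh_j(p)^2$. Moreover, $g_j(tp)=\sigma_jh_j(p)$
and $h_j(tp)=\sigma_jg_j(p)$.

\begin{lemma}\label{lem:residual}
The vectors $\ff-\K\mathbf{w}$ with $\mathbf{w}\in\mathcal{W}_k$ are
exactly the vectors with blocks $\bg(p)$ and $\bh(q)$, where
$p,q\in\PP_k$ and
\begin{equation}\label{eq:constraint}
p(\ii)+\ii q(\ii)=1+\ii .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf{w}$ have blocks $\bg(\hat p)$ and $\bh(\hat q)$, with
$\hat p,\hat q\in\PP_{k-1}$. Its residual has the stated form with
\[
p=1-\hat p-t\hat q,\qquad q=1-t\hat p+\hat q .
\]
Since $p+tq=1+t-(1+t^2)\hat p$, condition \eqref{eq:constraint} holds.
Conversely, if $p,q\in\PP_k$ satisfy \eqref{eq:constraint}, then
$\hat p=(1+t-p-tq)/(1+t^2)$ belongs to $\PP_{k-1}$. The polynomial
$\hat q=q-1+t\hat p$ satisfies $t\hat q=1-p-\hat p$, so it belongs to
$\PP_{k-1}$ as well.
\end{proof}

\subsection{Interpolation and a lower bound}
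For a finite set $X\subset(0,\infty)$, define
\[
\phi_X(x)=\prod_{z\in X}\frac{z-x}{1+z},\qquad
\delta_X(z)=\phi_{X\setminus\{z\}}(z)\quad(z\in X).
\]
Note that $\phi_X(-1)=1$. The numbers $\delta_X(z)$ alternate in sign
along $X$, and the one at the smallest point is positive. Lagrange
interpolation on $X$ and on $X\cup\{-1\}$ gives
\begin{align}
P(-1)&=\sum_{z\in X}\frac{P(z)}{\delta_X(z)},
&&P\in\PP_{|X|-1},\label{eq:lag1}\\
P(x)&=P(-1)\phi_X(x)+\sum_{z\in X}P(z)\,
\frac{(1+x)\,\phi_{X\setminus\{z\}}(x)}{(1+z)\,\delta_X(z)},
&&P\in\PP_{|X|}.\label{eq:lag2}
\end{align}

Both of our lower bounds come from the following lemma.

\begin{lemma}\label{lem:lower}
Let the positive singular values be simple, and let
$Y\subseteq\{\mu_1,\dots,\mu_r\}$. Let $w$ be a real polynomial with
$\deg w+k+1\le2|Y|$. Suppose that $g_j(w)=0$ and $(b_j,c_j)\ne(0,0)$
whenever $\mu_j\in Y$. Then
\[
|w_0(-1)-w_1(-1)|\le\sqrt{L}\,\|\rk\|\sum_{\mu_j\in Y}
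\frac{\sqrt{H_w(\mu_j)}}{\sigma_j\sqrt{b_j^2+c_j^2}\,|\delta_Y(\mu_j)|}.
\]
\end{lemma}

\begin{proof}
Let $p,q$ represent $\rk$ as in Lemma~\ref{lem:residual}, and put
$u=p+tq\in\PP_{k+1}$. Then $u_0(-1)=u_1(-1)=1$. Since
$\bg(u)=\begin{bmatrix}\mathbf{I}&\A\end{bmatrix}\rk$, we have
$|g_j(u)|\le\sqrt{L}\|\rk\|$ for all $j$.

Let $D=w_0u_1-w_1u_0$. The odd polynomial $tD(t^2)$ has degree at most
$\deg w+k+1$, so $D\in\PP_{|Y|-1}$. For $\mu_j\in Y$, the vector
$(w_0(\mu_j),\sigma_jw_1(\mu_j))$ has length $\sqrt{H_w(\mu_j)}$ and is
parallel to $(c_j,-b_j)$. Hence
\[
\sigma_j|D(\mu_j)|=\sqrt{H_w(\mu_j)}\,|g_j(u)|\big/\sqrt{b_j^2+c_j^2}.
\]
Apply \eqref{eq:lag1} to $D$, noting that $D(-1)=w_0(-1)-w_1(-1)$.
\end{proof}

\section{Convergence bounds with explicit constants}
\label{sec:explicit}
The condition $g_j(p)=0$ is a single linear equation, so a polynomial of
degree $a$ can satisfy $a$ such conditions. The difficulty is to control
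its size. The next lemma does so when the signs alternate.

\begin{lemma}\label{lem:alternating}
Let $X=\{x_1<\dots<x_a\}\subset(0,\infty)$ with $a\ge1$, and let
$\tau\in\{-1,1\}$. Let the real pairs $(\hat b_i,\hat c_i)$ satisfy
\[
\sgn(\hat b_i\hat c_i)=(-1)^{i-1}\tau,\qquad
\hat b_i^2+\hat c_i^2\le2\chi|\hat b_i\hat c_i|\qquad(1\le i\le a).
\]
Then there is $p\in\PP_a$ such that
\begin{gather}
\hat b_ip_0(x_i)+\hat c_i\sqrt{x_i}\,p_1(x_i)=0\qquad(1\le i\le a),
\label{eq:interp}\\
p(\ii)=e^{\ii\theta},\qquad\tau\theta\le0,\qquad
|\theta|\le\arctan(2\chi/\sqrt{x_1}),\label{eq:angle}\\
\sum_{i=1}^a\frac{H_p(x_i)}{\sqrt{x_i}\,|\delta_X(x_i)|}\le\chi .
\label{eq:nodes}
\end{gather}
Moreover, for $x\ge0$ with $x\notin X$,
\begin{equation}\label{eq:growth}
H_p(x)\le\Bigl(1+\frac{\chi(1+x)}{\min_i|\sqrt{x}-\sqrt{x_i}|}\Bigr)
|\phi_X(x)| .
\end{equation}
\end{lemma}

\begin{proof}
Since $\dim\PP_a=a+1$, the equations \eqref{eq:interp} have a solution
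$p\ne0$. The polynomials $p_0p_1$ and $p_1^2$ have degree at most $a-1$,
and $H_p$ has degree at most $a$.

The vector $(p_0(x_i),\sqrt{x_i}\,p_1(x_i))$ is a multiple of
$(\hat c_i,-\hat b_i)$. Therefore $(p_0p_1)(x_i)$ is zero or has the sign
$(-1)^i\tau$, and
\[
H_p(x_i)\le2\chi\sqrt{x_i}\,|(p_0p_1)(x_i)|.
\]
The sign of $\delta_X(x_i)$ is $(-1)^{i-1}$. Thus no cancellation occurs
when \eqref{eq:lag1} is applied to $p_0p_1$:
\begin{equation}\label{eq:nocancel}
-\tau\,(p_0p_1)(-1)=\sum_{i=1}^a\frac{|(p_0p_1)(x_i)|}{|\delta_X(x_i)|}
\ge\frac1{2\chi}\sum_{i=1}^a\frac{H_p(x_i)}{\sqrt{x_i}\,|\delta_X(x_i)|}.
\end{equation}
Applying \eqref{eq:lag1} to $p_1^2$ and using
$p_1(x_i)^2\le H_p(x_i)/x_i$, we obtain
\begin{equation}\label{eq:p1}
p_1(-1)^2\le\frac{2\chi}{\sqrt{x_1}}\,|p_0(-1)p_1(-1)| .
\end{equation}
If $p_0(-1)$ were zero, then by \eqref{eq:nocancel} and \eqref{eq:p1} the
polynomial $H_p$ would vanish on $X\cup\{-1\}$. It would then vanish
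identically, contrary to $p\ne0$. We may therefore scale $p$ so that
$p(\ii)=e^{\ii\theta}$ with $|\theta|<\pi/2$.

Now \eqref{eq:nocancel} and \eqref{eq:p1} give \eqref{eq:angle}. Since
$|(p_0p_1)(-1)|\le1/2$, \eqref{eq:nocancel} also gives \eqref{eq:nodes}.
Finally, for $x\notin X$, \eqref{eq:lag2} reads
\[
H_p(x)=\phi_X(x)\Bigl(H_p(-1)+(1+x)\sum_{i=1}^a
\frac{H_p(x_i)}{(x_i-x)\,\delta_X(x_i)}\Bigr).
\]
Here $|H_p(-1)|=|\cos2\theta|\le1$ and
$\sqrt{x_i}/|x_i-x|\le1/|\sqrt{x}-\sqrt{x_i}|$. Hence \eqref{eq:growth}
follows from \eqref{eq:nodes}.
\end{proof}

Call a set $X=\{x_1<\dots<x_a\}\subset(0,\infty)$ \emph{alternating} if
there is $\tau\in\{-1,1\}$ with the following property: whenever
$x_i=\mu_j$, the singular value $\sigma_j$ is simple and
$\sgn(b_jc_j)=(-1)^{i-1}\tau$. Points of $X$ that are not squared singular
values are subject to no condition. The empty set is alternating.

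\begin{theorem}\label{thm:explicit}
Let $X$ be alternating, and let $\chi\ge1$ satisfy $\chi\ge\chi_j$
whenever $\mu_j\in X$. Let $F$ be a real polynomial with $F(-1)=1$, and
let $\nu\in\{0,1\}$. At every iteration $k\ge|X|+\nu+2\deg F$,
\begin{equation}\label{eq:explicit}
\|\ek\|^2\le\|\rk\|^2\le
\sum_{\substack{0\le j\le r\\ \mu_j\notin X}}
C_j\,\mu_j^{\nu}F(\mu_j)^2\,|\phi_X(\mu_j)|\,(b_j^2+c_j^2),
\end{equation}
where $C_j=1$ if $X$ is empty, and otherwise
\[
C_j=4\Bigl(1+\frac{4\chi^2}{\min X}\Bigr)
\Bigl(1+\frac{\chi(1+\mu_j)}{\min_{x\in X}|\sigma_j-\sqrt{x}|}\Bigr).
\]
\end{theorem}

\begin{proof}
We first find $p,q\in\PP_{|X|}$ that satisfy \eqref{eq:constraint} and
\begin{equation}\label{eq:components}
g_j(p)^2+h_j(q)^2\le
\begin{cases}
0,&\mu_j\in X,\\
C_j|\phi_X(\mu_j)|(b_j^2+c_j^2),&\mu_j\notin X.
\end{cases}
\end{equation}
If $X$ is empty, take $p=q=1$. Otherwise, put
$(\hat b_i,\hat c_i)=(b_j,c_j)$ if $x_i=\mu_j$, and
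$(\hat b_i,\hat c_i)=(1,(-1)^{i-1}\tau)$ at the other points of $X$.
Apply Lemma~\ref{lem:alternating} to the pairs $(\hat b_i,\hat c_i)$, and
then to the pairs $(\hat c_i,\hat b_i)$, which have the same signs. We
obtain polynomials $\tilde p$ and $\tilde q$ with
$\tilde p(\ii)=e^{\ii\theta}$ and $\tilde q(\ii)=e^{\ii\theta'}$.

By \eqref{eq:angle}, $\theta\theta'\ge0$. Hence
$|\theta-\theta'|\le\max(|\theta|,|\theta'|)$ and
\[
\cos^{-2}(\theta-\theta')\le1+4\chi^2/x_1 .
\]
The equation $\xi e^{\ii\theta}+\ii\xi'e^{\ii\theta'}=1+\ii$ therefore has
the real solution
\[
\xi=\frac{\operatorname{Re}\bigl((1+\ii)e^{-\ii\theta'}\bigr)}
{\cos(\theta-\theta')},\qquad
\xi'=\frac{\operatorname{Im}\bigl((1+\ii)e^{-\ii\theta}\bigr)}
{\cos(\theta-\theta')},
\]
and $\xi^2+\xi'^2\le4(1+4\chi^2/x_1)$. Take $p=\xi\tilde p$ and
$q=\xi'\tilde q$. The first case of \eqref{eq:components} is
\eqref{eq:interp}. The second follows from \eqref{eq:growth} and the
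Cauchy--Schwarz inequality
\[
g_j(p)^2+h_j(q)^2\le(b_j^2+c_j^2)\bigl(H_p(\mu_j)+H_q(\mu_j)\bigr).
\]

Now replace $(p,q)$ by $F(t^2)\,(p,q)$ if $\nu=0$, and by
$F(t^2)\,(tq,-tp)$ if $\nu=1$. The new pair has degree at most $k$ and
satisfies \eqref{eq:constraint}. The left-hand side of
\eqref{eq:components} is multiplied by $\mu_j^\nu F(\mu_j)^2$. Summing
over $j$ and using Lemmas~\ref{lem:transfer} and~\ref{lem:residual} proves
\eqref{eq:explicit}.
\end{proof}

Choosing $F$ as a composite Chebyshev polynomial gives a bound of the form
considered in \cite{dufan}.

\begin{corollary}\label{cor:outliers}
Let $0<\slo<\shi$, and let $O$ be the set of the $\ell$ indices $j\ge1$
with $\sigma_j\notin[\slo,\shi]$. Let $I\subseteq O$ be a possibly empty
set of $a$ indices such that the $\sigma_i$, $i\in I$, are simple and the
products $b_ic_i$, $i\in I$, are nonzero and alternate in sign. Put
$\nu=0$ if $b_0=c_0=0$, and $\nu=1$ otherwise. If $k\ge2\ell-a+\nu$, then
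\[
\|\ek\|\le\|\rk\|\le
2C\,\shi^{\,\nu}\prod_{i\in I}\sqrt{\omega_i}
\prod_{i\in O\setminus I}\omega_i\;
\rho(\slo,\shi)^{\lfloor(k-2\ell+a-\nu)/2\rfloor}\,\|\rz\|,
\]
where
$\omega_i=\max_{\slo\le\sigma\le\shi}|\sigma_i^2-\sigma^2|/(1+\sigma_i^2)$.
Here $C=1$ if $I$ is empty. Otherwise
\[
C=2\sqrt{\Bigl(1+\frac{4\chi^2}{\sigma_r^2}\Bigr)
\Bigl(1+\frac{\chi(1+\shi^2)}{d}\Bigr)},
\]
with $\chi=\max_{i\in I}\chi_i$ and $d$ the distance from
$\{\sigma_i:i\in I\}$ to $[\slo,\shi]$.
\end{corollary}

\begin{proof}
Let $l=\lfloor(k-2\ell+a-\nu)/2\rfloor$. In Theorem~\ref{thm:explicit},
take $X=\{\mu_i:i\in I\}$ and
\[
F(x)=\prod_{i\in O\setminus I}\frac{\mu_i-x}{1+\mu_i}\cdot
T_l\Bigl(\frac{\shi^2+\slo^2-2x}{\shi^2-\slo^2}\Bigr)\Big/
T_l\Bigl(\frac{\shi^2+\slo^2+2}{\shi^2-\slo^2}\Bigr).
\]
Only terms with $\sigma_j\in[\slo,\shi]$ remain in \eqref{eq:explicit}.
For these, $C_j\le C^2$, and the Chebyshev quotient is at most
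$2\rho(\slo,\shi)^l$ in modulus.
\end{proof}

For $[\slo,\shi]=[\sigma_{r-1},\sigma_1]$, the corollary gives the
convergence factor of \cite[Theorem 5.3]{dufan}, for every right-hand side
and for even and odd $k$. The case $I=\emptyset$ is the classical outlier
bound, and we claim no novelty for it. The new point is the effect of $I$.
If $I=O$, the classical penalty
$\rho(\slo,\shi)^{-\ell}\prod_{i\in O}\omega_i$ is replaced by its square
root. The factor $C$ paid for this involves neither $\ell$ nor the gaps
between the outliers.

\section{Sharp bounds for a given sign pattern}
\label{sec:sharp}
In this section, the positive singular values are simple. Define
\[
\eta=\tfrac12\min\{1,\ \mu_r,\ \mu_1-\mu_2,\ \dots,\ \mu_{r-1}-\mu_r\},
\qquad\Theta=L/\eta .
\]
We write $\alpha\lesssim\beta$ if $\alpha\le\Theta^C\beta$ for an absolute
constant $C$, and $\alpha\asymp\beta$ if both $\alpha\lesssim\beta$ and
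$\beta\lesssim\alpha$. Since $L>\mu_1\ge2r\eta$, we have $\Theta>2r$. Thus
this notation absorbs absolute constants and fixed powers of $r$, $L$ and
$1/\eta$.

Let $\Gamma$ consist of $\mu_1,\dots,\mu_r$ and the $r-1$ midpoints
$(\mu_j+\mu_{j+1})/2$. Its points lie in $[\eta,L-1]$ and are at least
$\eta$ apart. For a sign pattern
$\bm{\tau}=(\tau_1,\dots,\tau_r)\in\{-1,1\}^r$, put
\begin{equation}\label{eq:S}
S_{\bm{\tau}}=\{\mu_1,\dots,\mu_r\}\cup
\{(\mu_j+\mu_{j+1})/2:\ \tau_j=\tau_{j+1}\}.
\end{equation}
Give $\mu_j$ the sign $\tau_j$, and give each midpoint in $S_{\bm{\tau}}$
the sign opposite to that of its two neighbors. The signs then alternate
along $S_{\bm{\tau}}$.

\subsection{Choice of the interpolation nodes}
For a multiset $Z$ of points of $\Gamma$ and for $x\in\Gamma$, define
\[
W_Z(x)=\prod_{z\in Z}\frac{\max(|x-z|,\eta)}{1+z}.
\]
If $Z$ is a set, then
\begin{equation}\label{eq:W}
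W_Z(x)=|\phi_Z(x)|\quad(x\notin Z),\qquad
W_Z(x)\asymp|\delta_Z(x)|\quad(x\in Z).
\end{equation}
The \emph{discrepancy} of two multisets is the largest difference, over
$u\ge0$, between the numbers of their points in $[0,u]$.

\begin{lemma}\label{lem:discrepancy}
Let $x\in\Gamma$.
\begin{enumerate}
\item[(i)] If $Z$ and $Z'$ have discrepancy at most $d$, then
$W_Z(x)\le\Theta^{4d}W_{Z'}(x)$.
\item[(ii)] If $z<x<z'$, where $z$ and $z'$ are consecutive points of a
set $Z$, then $W_Z(x)\gtrsim\min\{W_Z(z),W_Z(z')\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(u)=\log\max(|x-u|,\eta)-\log(1+u)$ on $[0,L-1]$. Then
$|G|\le\log\Theta$, and the total variation of $G$ is at most
$3\log\Theta$. Let $\Delta(u)$ be the number of points of $Z$ in $[0,u]$
minus that of $Z'$. Summation by parts gives
\[
\log\frac{W_Z(x)}{W_{Z'}(x)}
=\Delta(L-1)G(L-1)-\int_0^{L-1}\Delta(u)G'(u)\,du\le4d\log\Theta .
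\]
For (ii), let $Z'=Z\setminus\{z,z'\}$. By (i) and \eqref{eq:W},
$W_Z\asymp|\phi_{Z'}|$ at $z$, $x$ and $z'$. The claim follows because
$\log|\phi_{Z'}|$ is concave on $[z,z']$.
\end{proof}

\begin{lemma}\label{lem:fekete}
Let $S\subseteq\Gamma$ and $0\le k<|S|$. There is a set $Z\subset S$ of
$k$ points such that
\begin{equation}\label{eq:fekete}
W_Z(x)\lesssim E_k(S)\quad(x\in S\setminus Z),\qquad
W_Z(x)\gtrsim E_k(S)\quad(x\in\Gamma).
\end{equation}
If $k+1<|S|$, then $E_k(S)\asymp E_{k+1}(S)$.
\end{lemma}

\begin{proof}
For $k=0$, \eqref{eq:fekete} holds with $Z=\emptyset$. For $k\ge1$, choose
$Z$ to maximize $\prod_{z\in Z}(1+z)\prod_{z<z'}(z'-z)$ among the
$k$-point subsets of $S$. Exchanging one point shows that
\begin{equation}\label{eq:exchange}
(1+x)|\phi_{Z\setminus\{z\}}(x)|\le(1+z)|\delta_Z(z)|
\qquad(z\in Z,\ x\in S).
\end{equation}
Apply \eqref{eq:lag2} to a minimizer in \eqref{eq:E}. By
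\eqref{eq:exchange}, $|\phi_Z|\le(k+1)E_k(S)$ on $S$. This is the first
estimate in \eqref{eq:fekete}.

By \eqref{eq:E}, some $x_*\in S\setminus Z$ satisfies
$|\phi_Z(x_*)|\ge E_k(S)>0$. For $z\in Z$, \eqref{eq:exchange} gives
\[
W_Z(z)\gtrsim|\phi_{Z\setminus\{z\}}(x_*)|\gtrsim E_k(S).
\]
Lemma~\ref{lem:discrepancy}(ii) extends this estimate to the points of
$\Gamma$ between two points of $Z$. If $x\in\Gamma$ lies outside the
convex hull of $Z$ and $z$ is the nearest point of $Z$, then
$W_Z(x)\gtrsim|\phi_{Z\setminus\{z\}}(x)|\ge|\delta_Z(z)|\gtrsim E_k(S)$.
This proves the second estimate.

If $k+1<|S|$, enlarge $Z$ to a set $Z^+\subseteq S$ of $k+2$ points. On
$Z^+$ we have $|\delta_{Z^+}|\asymp W_Z\gtrsim E_k(S)$. Applying
\eqref{eq:lag1} on $Z^+$ to a minimizer for $E_{k+1}(S)$ yields
$1\lesssim E_{k+1}(S)/E_k(S)$. The inequality $E_{k+1}(S)\le E_k(S)$ is
clear.
\end{proof}

The signs need not alternate along $Z$. The next lemma repairs this. There
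may be many places to repair, so we arrange that the losses at successive
places cancel.

\begin{lemma}\label{lem:repair}
Let $S=S_{\bm{\tau}}$ and $0\le k<|S|$. There is a set $X\subset S$ with
$k-1\le|X|\le k$ along which the signs alternate, and such that
\eqref{eq:fekete} holds with $X$ in place of $Z$.
\end{lemma}

\begin{proof}
Let $Z=\{z_1<\dots<z_k\}$ be given by Lemma~\ref{lem:fekete}. Call $i$ a
defect if $z_i$ and $z_{i+1}$ have the same sign. In that case, the
successor $z_i^+$ of $z_i$ in $S$ has the opposite sign and lies strictly
between $z_i$ and $z_{i+1}$. Since $W_Z(z_i^+)\lesssim E_k(S)$,
Lemma~\ref{lem:discrepancy}(ii) shows that some $z_i^-\in\{z_i,z_{i+1}\}$
satisfies $W_Z(z_i^-)\lesssim E_k(S)$.

Number the defects from left to right. At each even-numbered defect $i$,
add $z_i^+$ to the set. The neighbors of equal sign that remain are the
pairs $\{z_i,z_{i+1}\}$ at the odd-numbered defects. These pairs are
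disjoint, because an even-numbered defect lies between any two of them.
Delete $z_i^-$ from each pair, and call the resulting set $X$. The signs
alternate along $X$.

The deleted and added points alternate along the real line, starting with
a deleted one. Hence $k-1\le|X|\le k$, and $X$ and $Z$ have discrepancy at
most one. Thus $W_X\asymp W_Z$ on $\Gamma$. Every point of $S\setminus X$
either lies in $S\setminus Z$ or is a deleted point, and in both cases
$W_Z\lesssim E_k(S)$ there. Both estimates follow.
\end{proof}

\subsection{Upper and lower bounds}
We say that $(\bb,\cc)$ has the sign pattern $\bm{\tau}$ if
$\sgn(b_jc_j)=\tau_j$ for $1\le j\le r$, and we then put
$\chi=\max_{1\le j\le r}\chi_j$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\A$
have $r$ positive singular values, all simple. Let
$\bm{\tau}\in\{-1,1\}^r$, and let $S=S_{\bm{\tau}}$ be given by
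\eqref{eq:S}. Let $e_k$ denote either $\|\ek\|$ or $\|\rk\|$.
\begin{enumerate}
\item[(a)] For every $(\bb,\cc)$ with sign pattern $\bm{\tau}$ and every
$1\le k<|S|$,
\[
e_k\le\Theta^C\chi^{3/2}\sqrt{E_k(S)}\,\|\rz\| .
\]
\item[(b)] For every $1\le k\le r-3$, there is $(\bb,\cc)$ with sign
pattern $\bm{\tau}$ and $\chi\le\Theta^C$, for which the SSY process does
not stop during its first $k$ steps and
\[
e_k\ge\Theta^{-C}\sqrt{E_k(S)}\,\|\rz\| .
\]
\item[(c)] Suppose that $\bm{\tau}$ alternates, so that
$S=\{\mu_1,\dots,\mu_r\}$. For every $(\bb,\cc)$ with this sign pattern
and every $1\le k\le r-4$,
\[
e_k\ge\Theta^{-C}\chi^{-1/2}\sqrt{E_k(S)}\,
\min_{1\le j\le r}\sqrt{b_j^2+c_j^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to consider $e_k=\|\rk\|$. We
abbreviate $E_k(S)$ to $E_k$.

(a) Apply Lemma~\ref{lem:repair} with $k-1$ in place of $k$. The resulting
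set $X$ is alternating in the sense of Section~\ref{sec:explicit}. For
$j\ge1$ and $\mu_j\notin X$, it satisfies
\[
|\phi_X(\mu_j)|\lesssim E_{k-1}\asymp E_k .
\]
Use Theorem~\ref{thm:explicit} with $F=1$ and $\nu=1$. The term $j=0$
vanishes. In the other terms, $\min X\ge\eta$ and
$|\sigma_j-\sqrt{x}|\ge\eta/(2\sqrt L)$ for $x\in X$, so
$C_j\mu_j\lesssim\chi^3$. Hence $e_k^2\lesssim\chi^3E_k\|\rz\|^2$.

(b) Let $V=\Gamma\setminus S$ be the set of midpoints at which the sign
changes, and let $v=|V|$. List $V$ in increasing order, and let $V_0$ and
$V_1$ consist of the points in odd and even positions, respectively.
Define $w(t)=w_0(t^2)+t\,w_1(t^2)$ by
\[
w_0=2\phi_{V_0},\qquad w_1=\pm\phi_{V_1}.
\]
The product $w_0w_1=\pm2\phi_V$ changes sign exactly at the points of $V$.
We can therefore choose the sign so that $\sgn(w_0w_1)(\mu_j)=-\tau_j$ for
all $j\ge1$. The polynomials $w_0$ and $w_1$ are coprime, $\deg w=v+1$,
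and $|w_0(-1)-w_1(-1)|\ge1$. Since $V_0$ and $V_1$ have discrepancy at
most one,
\begin{equation}\label{eq:balanced}
|w_0(\mu_j)|\asymp\sigma_j|w_1(\mu_j)|,\qquad
H_w(\mu_j)\asymp W_V(\mu_j)\qquad(1\le j\le r).
\end{equation}

Let $Z$ be the $k$-point set of Lemma~\ref{lem:fekete}. Since
$|S|\ge r\ge k+3$, we can enlarge it to a set $Z^+\subseteq S$ of $k+3$
points. List $Z^+\cup V$ as $\zeta_1<\dots<\zeta_{k+3+v}$, and put
$l=\lfloor(k+3+v)/2\rfloor$. Squared singular values and midpoints
alternate along $\Gamma$. So for $1\le i\le l$, we can choose a squared
singular value $y_i\in[\zeta_{2i-1},\zeta_{2i}]$. These $l$ points are
distinct; call their set $Y$.

The multiset containing each $y_i$ twice has discrepancy at most one from
$Z^+\cup V$, and hence at most four from $Z\cup V$. By
Lemma~\ref{lem:discrepancy}, \eqref{eq:fekete} and \eqref{eq:balanced},
\begin{equation}\label{eq:dual}
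\delta_Y(y)^2\asymp W_Y(y)^2\asymp W_Z(y)W_V(y)\gtrsim E_kH_w(y)
\qquad(y\in Y).
\end{equation}
Define the right-hand side by $b_0=c_0=0$ and
\[
(b_j,c_j)=\frac{\bigl(-\kappa_j\sigma_jw_1(\mu_j),\ w_0(\mu_j)\bigr)}
{\sqrt{H_w(\mu_j)}},\qquad
\kappa_j=\begin{cases}1,&\mu_j\in Y,\\2,&\mu_j\notin Y.\end{cases}
\]
It has the sign pattern $\bm{\tau}$. Moreover, $\|\rz\|^2\le4r$, and
$\chi\lesssim1$ by \eqref{eq:balanced}. For $\mu_j\in Y$, we have
$b_j^2+c_j^2=1$ and $g_j(w)=0$. Also $\deg w+k+1=v+k+2\le2l$.
Lemma~\ref{lem:lower} and \eqref{eq:dual} now give
$1\lesssim e_k/\sqrt{E_k}$, which is the required estimate.

It remains to exclude breakdown. Suppose that $p\in\PP_{k+1}$ and
$\bg(p)=\mathbf{0}$. As in the proof of Lemma~\ref{lem:lower},
$w_0p_1-w_1p_0$ has degree at most $l-1$ and vanishes on $Y$, so it is
zero. Since $w_0$ and $w_1$ are coprime, $p(t)=P(t^2)w(t)$ for a
polynomial $P$. If $P\neq0$, then $\deg P\le(k-v)/2$. For $j\ge1$ and
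$\mu_j\notin Y$, we have $g_j(w)\ne0$ and $0=g_j(p)=P(\mu_j)g_j(w)$. Thus
$P$ has at least $r-l\ge(k+3-v)/2$ zeros, which forces $P=0$.

Hence $\bg$ is injective on $\PP_{k+1}$. Since $\bg(tq)=\A\bh(q)$, the map
$\bh$ is injective on $\PP_k$. Therefore
$\dim\mathcal{U}_{k+1}=\dim\mathcal{V}_{k+1}=k+1$.

(c) Apply Lemma~\ref{lem:repair} with $k+3<r$ in place of $k$. We obtain
an alternating set $X$ of $k+2$ or $k+3$ squared singular values with
$W_X\gtrsim E_{k+3}\asymp E_k$ on $\Gamma$. One of its two smallest points
has positive sign. Let $Y$ consist of $k+1$ consecutive points of $X$
starting there. Then $|\delta_Y|\asymp W_X\gtrsim E_k$ on $Y$.

Let $w\in\PP_{k+1}$ be given by Lemma~\ref{lem:alternating} for $Y$ and
the pairs $(b_j,c_j)$, with $\tau=1$. By \eqref{eq:angle},
$w(\ii)=e^{\ii\theta}$ with $-\pi/2<\theta\le0$, so
$|w_0(-1)-w_1(-1)|\ge1$. By \eqref{eq:nodes},
$H_w(y)\le\chi\sqrt{y}\,|\delta_Y(y)|$ for $y\in Y$.
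Lemma~\ref{lem:lower} yields
\[
1\lesssim\frac{e_k\sqrt{\chi}}
{\sqrt{E_k}\,\min_{1\le j\le r}\sqrt{b_j^2+c_j^2}}.\qedhere
\]
\end{proof}

We have not optimized $C$. The theorem is informative once $E_k(S)$ is
smaller than a fixed power of $1/(\Theta\chi)$. For moderate $k$, the
explicit bounds of Section~\ref{sec:explicit} are the ones to use.

\section{Extension to general symmetric quasi-definite linear systems}
\label{sec:extension}
Let $\mathbf{H}=\diag(\mathbf{M},\mathbf{N})$. The substitution
$\widetilde{\mathbf{s}}=\mathbf{H}^{1/2}\mathbf{s}$ turns \eqref{eq:sqd}
into a system with identity diagonal blocks and data
\[
\widetilde{\A}=\mathbf{M}^{-1/2}\A\mathbf{N}^{-1/2},\qquad
\widetilde{\bb}=\mathbf{M}^{-1/2}\bb,\qquad
\widetilde{\cc}=\mathbf{N}^{-1/2}\cc .
\]
The iterates of both methods transform in the same way
\cite[Section 7]{dufan}. Errors are multiplied by $\mathbf{H}^{1/2}$ and
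residuals by $\mathbf{H}^{-1/2}$. Consequently,
Theorem~\ref{thm:explicit}, Corollary~\ref{cor:outliers} and
Theorem~\ref{thm:main} hold for \eqref{eq:sqd} when $\sigma_j$, $b_j$ and
$c_j$ are computed from the transformed data, errors are measured in the
$\mathbf{H}$-norm, and residuals are measured in the
$\mathbf{H}^{-1}$-norm.

\section{An example}
\label{sec:example}
We use a result of Beckermann and Kuijlaars \cite{bk} for equidistant
points. In the normalization \eqref{eq:E}, it states that if
$N\to\infty$ and $k/N\to\alpha\in(0,1)$, then
\begin{equation}\label{eq:bk}
\frac1N\log E_k(\{0,1,\dots,N-1\})\to-\frac{\Psi(\alpha)}2,
\end{equation}
where
\[
\Psi(\alpha)=(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)
=\sum_{i\ge1}\frac{\alpha^{2i}}{i(2i-1)} .
\]
Deleting a fixed number of points does not change the limit. Indeed,
$E_k(S)\le E_k(S\cup\{z\})\le NE_{k-1}(S)$ whenever
$S\cup\{z\}\subset[0,N-1]$.

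Let $\mathbf{M}=\mathbf{N}=\mathbf{I}$ and
$\A=\diag(\sqrt r,\sqrt{r-1},\dots,1)$, with $b_j=1$ and $c_j=(-1)^j$ for
$1\le j\le r$. Then $S=\{1,\dots,r\}$, $\Theta=2(r+1)$ and $\chi=1$. The
equation $\bg(p)=\mathbf{0}$ means that $p$ vanishes at the $r$ points
$(-1)^j\sigma_j$, and the same holds for $\bh(p)=\mathbf{0}$. So the SSY
process generates $r$ pairs of vectors. Let $r\to\infty$ and
$k/r\to\alpha\in(0,1)$. Parts (a) and (c) of Theorem~\ref{thm:main} and
\eqref{eq:bk} give
\begin{equation}\label{eq:rate}
\lim\frac1r\log\frac{\|\rk\|}{\|\rz\|}
=\lim\frac1r\log\frac{\|\ek\|}{\|\rz\|}=-\frac{\Psi(\alpha)}4 .
\end{equation}
By contrast, the geometric term
$\rho(\sigma_{r-1},\sigma_1)^{\lfloor k/2\rfloor}$ of
\cite[Theorem 5.3]{dufan} is only $\exp(-O(\sqrt r))$.

Now apply MINRES to the same system. The eigenvalues of $\K$ are
$\pm\sqrt{1+\mu_j}$. The squared coordinates of $\ff$ along the
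corresponding eigenvectors are the numbers $1\pm\sigma_j/\sqrt{1+\mu_j}$,
which are at least $1/(2L)$. Taking the even part of the MINRES residual
polynomial for the lower bound, and an even trial polynomial for the upper
bound, we obtain
\[
(2L)^{-1/2}E_{\lfloor k/2\rfloor}(S)\le
\|\mathbf{r}_k^{\mathrm{MINRES}}\|\le E_{\lfloor k/2\rfloor}(S)\|\rz\| .
\]
For MINRES, the limit corresponding to \eqref{eq:rate} is therefore
$-\Psi(\alpha/2)/2$. The classical outlier bounds, given by
$X=\emptyset$ in Theorem~\ref{thm:explicit}, use a polynomial $F$ of
degree at most $k/2$ and cannot improve on this exponent either. The power
series shows that $\Psi(\alpha)>4\Psi(\alpha/2)$. Hence the decay exponent
of TriCG and TriMR is more than twice that of MINRES.

The signs are responsible for this gain. For the same matrix and the
pattern $\bm{\tau}=(1,\dots,1)$, we have
$S_{\bm{\tau}}=\{1,\frac32,2,\dots,r\}$. The map $x\mapsto2x+1$ fixes $-1$
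and sends this set to $\{3,4,\dots,2r+1\}$. By \eqref{eq:bk} and parts (a)
and (b) of Theorem~\ref{thm:main}, there are right-hand sides with this
pattern, and without breakdown, for which the limit in \eqref{eq:rate}
equals the MINRES value $-\Psi(\alpha/2)/2$.

\section{Concluding remarks and future work}
\label{sec:conclusion}
Any number of singular values can be removed from the convergence factor
of TriCG and TriMR, and simple ones along which $b_jc_j$ alternates in
sign cost one iteration each. For simple positive singular values, nonzero
products $b_jc_j$ and $k\le r-3$, the quantity
$\sqrt{E_k(S_{\bm{\tau}})}$ is the worst case for the sign pattern
$\bm{\tau}$, up to factors polynomial in $\Theta$ and $\chi$.

Several questions remain. For a pattern that does not alternate,
Theorem~\ref{thm:main} describes the worst right-hand side only, and others
with the same pattern may converge faster. We do not know the best
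exponent $C$, or the right analogue of $S_{\bm{\tau}}$ for multiple
singular values. Finally, the bounds assume exact arithmetic. Loss of
orthogonality may delay the removal of outliers, as it does for CG.

\end{document}
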